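\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\M}{\mathcal{M}}

\title{A Short Analysis of an Online Algorithm for\\ Single-machine Scheduling with Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents share one machine, their jobs arrive over time, and a non-preemptive schedule costs $C_{\max}^A+\theta C_{\max}^B$. Liu, Zhao and Lu recently showed that, for $1\le\theta\le\frac{1+\sqrt5}{2}$, their algorithm AOSA has competitive ratio $1+\frac{\theta}{1+\theta}$, which is best possible for a deterministic algorithm. Their proof examines a minimal counterexample through fifteen lemmas. We give a direct, self-contained proof in three short lemmas, for the same algorithm and the same range of $\theta$.
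\end{abstract}

\section{Introduction}

In multi-agent scheduling, the jobs on a common machine have different owners, and each owner judges a schedule by its own jobs alone. The subject goes back to Baker and Smith \cite{BS}, who minimized a linear combination of the agents' criteria, and to Agnetis et al.\ \cite{AMPP}, who studied constrained and Pareto versions. Models with release dates are treated by Leung et al.\ \cite{LPW}, and the book \cite{ABGPS} surveys the area.

We are concerned with the online problem in which two agents use a single machine and the cost is $C_{\max}^A+\theta C_{\max}^B$, with $\theta\ge1$. As reported in \cite{LZL}, Ding and Sun \cite{DS} obtained the lower bound $1+\frac{\theta}{1+\theta}$ and an algorithm with ratio $2+\frac1\theta$, and Lu et al.\ (reference~8 of \cite{LZL}) later narrowed the gap. Liu, Zhao and Lu \cite{LZL} closed it for $1\le\theta\le\frac{1+\sqrt5}{2}$ with their algorithm AOSA. Theirs is the only earlier proof that we know. It has fifteen lemmas, many with nested cases, and leaves the cases with the agents exchanged to analogous arguments.

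\medskip
\noindent\textbf{Our contribution.}
We give a much shorter proof of the theorem of \cite{LZL}, on the whole range $1\le\theta\le\frac{1+\sqrt5}{2}$. Three changes account for the saving.
\begin{itemize}
\item We name the agents by the order in which they finish in the \emph{optimal} schedule. Their order in the online schedule then needs no case distinction.
\item We compare with a lower bound built from one block of the online schedule. Any later delay is charged to a single job that this bound does not count.
\item We write the four thresholds in the two procedures of AOSA as one inequality. In the most delicate case, that inequality is exactly the estimate to be proved.
\end{itemize}
The algorithm and Observation~\ref{obs:wait} are due to \cite{LZL}. So are the ideas of examining the last job that delays an agent and the job that the optimal schedule starts before the block begins. Our Lemma~\ref{lem:both} is close to their Lemma~5, and our Lemma~\ref{lem:one} reuses estimates from their Lemmas~13--15. Everything we use is proved below.

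Section~2 fixes the problem and the notation, and Section~3 states AOSA in a symmetric form. Section~4 contains the proof. Section~5 ends with an instance showing that, for this algorithm, the upper limit on $\theta$ cannot be raised.

\section{Problem formulation and definitions}

\subsection{Problem formulation}

Each of finitely many jobs belongs to Agent $A$ or to Agent $B$. Job $J_j$ has a processing time, or length, $p_j>0$, and is unknown until its release date $r_j\ge0$. One machine processes the jobs without preemption. The makespan $C_{\max}^X$ of agent $X$ is the completion time of its last job, or $0$ if it has none. The problem is
\[
1\mid r_j,\ \text{online}\mid C_{\max}^A+\theta C_{\max}^B .
\]
The competitive ratio of an online algorithm is the supremum, over nonempty instances, of its cost divided by the optimal offline cost. Until Section~5 we assume $1\le\theta\le\frac{1+\sqrt5}{2}$.

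\subsection{Definitions and Notations}

Put $\rho=\frac{\theta}{1+\theta}$. After dividing the cost by $1+\theta$, Agent $A$ has weight $1-\rho$ and Agent $B$ has weight $\rho$. We let $X,Y$ stand for the two agents \emph{in either order}, and $x,y$ for their weights. The cost is then $Z=xC_{\max}^X+yC_{\max}^Y$. Since $\theta\ge1$ and $\theta^2\le1+\theta$, both orders satisfy
\begin{equation}\label{eq:weights}
x+y=1,\qquad x,y\le\rho<1,\qquad y^2\le x .
\end{equation}

A job is \textbf{available} if it has been released but not started. A \textbf{block} is a maximal set of jobs processed with no idle time between them. At a time $t$ when the machine is free and some job is available, we use the following notation.
\begin{itemize}
\item $U_t^X$: the available $X$-jobs.
\item $T_t$: the start of the current block; $T_t=t$ if no job completes at $t$.
\item $L_t^X$: the $X$-jobs processed in $[T_t,t]$.
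\item $P(S)$: the total length of a set $S$ of jobs.
\end{itemize}
When both agents have available jobs, the \textbf{leader} is the agent $X$ whose set $L_t^X\cup U_t^X$ contains the earliest release date, with ties going to $B$. The \textbf{key} of $X$ is
\[
k_t^X=\begin{cases}
yP(L_t^X\cup U_t^X)-T_t&\text{if $X$ is the leader},\\
yP(L_t^X\cup U_t^X)&\text{otherwise}.
\end{cases}
\]

\section{The online algorithm}

\noindent\textbf{Algorithm AOSA} \cite{LZL}. Whenever the machine is free at time $t$ and some job is available, do the following.
\begin{description}
\item[Step 1.] If only one agent has available jobs, call it $X$ and let $J_s$ be a shortest of them. If $t<yp_s$, wait until time $yp_s$ or the next arrival, whichever is earlier, and begin again.
\item[Step 2.] If both agents have available jobs, let $X$ be the one with the smaller key, with ties going to $A$.
\item[Step 3.] Let $J_s$ and $J_l$ be a shortest and a longest job of $U_t^X$. Put $T=T_t$, $p=p_l$ and $q=P(L_t^X)+p_s$. Start $J_s$ if
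\begin{equation}\label{eq:test}
xT+y\min\{p,\,T+q\}\ \le\ y\bigl(x(p+q)+y\max\{p,\,T+q\}\bigr),
\end{equation}
and start $J_l$ otherwise.
\end{description}

Let us check that this is the algorithm of \cite{LZL}. Step~1 is their waiting rule. Multiplied by $1+\theta$, the condition $k_t^A\le k_t^B$ becomes
\[
P(L_t^B\cup U_t^B)\ge\theta P(L_t^A\cup U_t^A)\mp(1+\theta)T_t ,
\]
with the minus sign when $A$ is the leader. This is their rule for choosing $A$. (Their pseudocode writes $T_M$ here for the start of the current block.) For Step~3, put $d=T+q-p$. The left side of \eqref{eq:test} minus the right side equals
\begin{equation}\label{eq:branches}
\begin{aligned}
f_1&:=T+y^2q-yp=x(T-yq)+yd &&\text{if }d\le0,\\
f_2&:=(x-y^2)T+y^2p-yq=x(T-yq)-y^2d\quad&&\text{if }d>0.
\end{aligned}
\end{equation}
Their Procedures A and B branch on whether $d\le0$, and then test $(1+\theta)f_1\le0$ or $(1+\theta)f_2\le0$, with $X=A$ and $X=B$ respectively.

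\section{Competitive Analysis}

Fix an instance. Let $\sigma$ be the schedule of AOSA and $\pi$ an optimal schedule. The first two observations apply to either order of the agents.

\begin{observation}\label{obs:wait}
Let a block of $\sigma$ start at $T$. The jobs that are released before $T$ but not started before $T$ in $\sigma$ all belong to one agent. If that agent is $X$, each of them satisfies $T\le yp_j\le\rho p_j$.
\end{observation}
\begin{proof}
Just before $T$ these jobs are available and the machine is idle. This happens only in Step~1.
\end{proof}

\begin{observation}\label{obs:test}
If \eqref{eq:test} fails, then $T>yq$ and $T+x(p+q)>p$.
\end{observation}
\begin{proof}
Either line of \eqref{eq:branches} gives $T>yq$. Hence $f_1>0$ also when $d>0$. As $y^2\le x$, we get $T+xq\ge T+y^2q>yp=p-xp$.
\end{proof}

From now on, name the agents so that $Y$ finishes first in $\pi$:
\[
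c:=C_{\max}^Y(\pi)\le C_{\max}^X(\pi).
\]
Thus $\pi$ completes all jobs by $C_{\max}^X(\pi)$, and any job that $\pi$ completes after $c$ starts at or after $c$. Put $\Delta_X=C_{\max}^X(\sigma)-C_{\max}^X(\pi)$ and $\Delta_Y=C_{\max}^Y(\sigma)-c$. We have to prove
\begin{equation}\label{eq:main}
x\Delta_X+y\Delta_Y\le\rho Z(\pi).
\end{equation}

\begin{observation}\label{obs:last}
Let the last block $\mathcal L$ of $\sigma$ start at $T'$. If $\Delta_X>0$, then $\mathcal L$ contains a job $J_g$ with $\Delta_X\le T'\le\rho p_g$.
\end{observation}
\begin{proof}
We have $P(\mathcal L)\le C_{\max}^X(\pi)<C_{\max}^X(\sigma)\le T'+P(\mathcal L)$. So $\Delta_X\le T'$, and some job of $\mathcal L$ is released before $T'$. Apply Observation~\ref{obs:wait} to it.
\end{proof}

In particular $\Delta_X\le\rho C_{\max}^X(\pi)$, which proves \eqref{eq:main} if $\Delta_Y\le0$. We therefore assume $\Delta_Y>0$, and introduce the following notation.
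\begin{itemize}
\item $\M$ is the block containing the last $Y$-job of $\sigma$, and $T$ is its start time.
\item $b$ is the total length of the $Y$-jobs of $\M$, and $a$ is that of the $X$-jobs of $\M$ which precede the last $Y$-job in $\sigma$. Thus $\Delta_Y=T+a+b-c$.
\item If $a>0$, then $J_u$ is the last of these $X$-jobs, and $t_u$ is its start time in $\sigma$.
\item $m$ is $c$ plus the total length of the jobs of $\M$ that $\pi$ completes after $c$, and $V=xm+yc$. Thus $c\le m\le C_{\max}^X(\pi)$ and $c\le V\le Z(\pi)$.
\item $\delta=T+P(\M)-m$ if $\M$ is the last block, and $\delta=0$ otherwise.
\end{itemize}

\begin{lemma}\label{lem:reduce}
Inequality \eqref{eq:main} follows from
\begin{equation}\label{eq:goal}
x\delta+y\Delta_Y\le\rho V .
\end{equation}
\end{lemma}
\begin{proof}
This is clear if $\Delta_X\le\delta$, which holds whenever $\M$ is the last block. Otherwise $\M$ is not last and $\Delta_X>0$. The job $J_g$ of Observation~\ref{obs:last} then lies outside $\M$, and $p_g\ge T'>C_{\max}^Y(\sigma)>c$. So $\pi$ processes $J_g$ after $c$, and $C_{\max}^X(\pi)\ge m+p_g$. By \eqref{eq:goal} with $\delta=0$,
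\[
x\Delta_X+y\Delta_Y\le\rho(xp_g+V)\le\rho Z(\pi).\qedhere
\]
\end{proof}

To prove \eqref{eq:goal} we need a few facts about $\pi$. If $0\le\tau\le c$ and $\pi$ starts every job of $S\subseteq\M$ at or after $\tau$, then
\begin{equation}\label{eq:load}
m\ge\tau+P(S),
\end{equation}
because the jobs of $S$ completed by $c$ fit in $[\tau,c]$. In particular $m\ge P(\M)$, so $\delta\le T$.

Call a job of $\M$ \textbf{early} if $\pi$ starts it before $T$. By Observation~\ref{obs:wait} its length is at least $T/\rho>T$, so there is at most one early job. Let $h$ be its length, and put $h=T$ if there is none. In $\pi$ the early job ends at or after $h$, and all other jobs of $\M$ start at or after $h$. Since $\M$ contains a $Y$-job, $h\le c$. Together with \eqref{eq:load}, this gives
\begin{equation}\label{eq:early}
\begin{aligned}
&\delta\le T\le\rho h&&\text{if there is an early job},\\
&m\ge T+P(\M)\ \text{ and }\ \delta\le0\quad&&\text{if there is none}.
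\end{aligned}
\end{equation}

\begin{lemma}\label{lem:both}
If $a=0$, or if some $Y$-job is available at $t_u$, then \eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
If $a>0$, then Step~2 chose $X$ at time $t=t_u$. At that time $k_t^X\le k_t^Y$, $P(L_t^X\cup U_t^X)\ge a$ and $P(L_t^Y\cup U_t^Y)\le b$.
\begin{description}
\item[Case 1:] Some $Y$-job is early.

We have $T+ya\le xb$. Indeed, for $a=0$ this follows from Observation~\ref{obs:wait}. For $a>0$ that observation makes $Y$ the leader, and we compare the keys. Since $c\ge b$ and $\delta\le T$,
\[
x\delta+y\Delta_Y\le xT+y(T+a)\le xb\le\rho V .
\]

\item[Case 2:] No $Y$-job is early.

Now $c\ge h+b$, so $\Delta_Y\le T+a-h$. We claim that
\[
x\delta+y\Delta_Y\le ya\qquad\text{and}\qquad V\ge T+b+xa .
\]
With no early job, both follow from $h=T$ and \eqref{eq:early}. With an early $X$-job, they follow from $\delta\le T\le yh$ (Observation~\ref{obs:wait}) and $m\ge a+b$. Whichever agent leads, the keys give $ya\le T+xb$, and this is trivial if $a=0$. Hence $V\ge a$, and $ya\le\rho V$.\qedhere
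\end{description}
\end{proof}

\begin{lemma}\label{lem:one}
If $a>0$ and no $Y$-job is available at $t_u$, then \eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
Write $p=p_u$. From $t_u+p$ until $C_{\max}^Y(\sigma)$, the machine is busy with $Y$-jobs released after $t_u$. Therefore
\begin{equation}\label{eq:delay}
\Delta_Y\le p\qquad\text{and}\qquad c\ge t_u .
\end{equation}
\begin{description}
\item[Case 1:] $c\ge p$.

Here $V\ge x(m-p)+p$, so \eqref{eq:delay} gives \eqref{eq:goal} if $\delta\le\rho(m-p)$. Suppose that $\delta>\rho(m-p)$. Then $\delta>0$, so $\M$ is the last block and there is an early job. By \eqref{eq:early}, every job $J_j\ne J_u$ of $\M$ satisfies
\[
\rho p_j\le\rho(m-p)<\delta\le\rho h .
\]
Thus the early job is $J_u$, and it is strictly the longest job of $\M$.

Put $q=a-p$. We claim that $T,p,q$ satisfy \eqref{eq:test}. If $q=0$, this follows from $T\le yp$ (Observation~\ref{obs:wait}). If $q>0$, consider the moment at which $\sigma$ started the last $X$-job before $J_u$. Being early, $J_u$ was available then. It was the unique longest available job, since $\M$ is the last block. Step~3 nevertheless started another job, so its test succeeded, and the values tested were exactly $T,p,q$.

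Since $J_u$ is early, $c\ge p+b$, and so $\Delta_Y\le T+q$. Also $t_u\ge T+q$ and $m\ge p+q$. Using \eqref{eq:delay} and \eqref{eq:test}, we obtain
\[
x\delta+y\Delta_Y\le xT+y\min\{p,T+q\}\le y\bigl(x(p+q)+y\max\{p,T+q\}\bigr)\le\rho V .
\]

\item[Case 2:] $c<p$, and $J_u$ is a shortest available job at $t_u$.

Let $S$ consist of the jobs of $\M$ that $\sigma$ starts at or after $t_u$. Each of them is released after $t_u$ or has length at least $p>c\ge t_u$. Either way, $\pi$ starts it at or after $t_u$. By \eqref{eq:load}, $m\ge t_u+P(S)=T+P(\M)$, so $\delta\le0$. Step~1 ensures $t_u\ge yp$, whence $V\ge t_u+xp\ge p$. Thus $x\delta+y\Delta_Y\le yp\le\rho V$.

\item[Case 3:] $c<p$, and $J_u$ is not a shortest available job at $t_u$.

Then Step~3 chose $J_u$ as the longest job. So \eqref{eq:test} failed with $q=P(S)$, where $S=L_{t_u}^X\cup\{J_s\}$ and $J_s\ne J_u$ is a shortest available job. By Observation~\ref{obs:test}, every $J_j\in S$ has $yp_j<T$. By Observation~\ref{obs:wait}, no such job is released before its own block starts. Hence $S\subseteq\M$, and no job of $S$ is early. Nor is $J_u$ early, as $h\le c<p$. Now \eqref{eq:load} gives $m\ge h+p+q$, and Observation~\ref{obs:test} yields
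\[
V\ge h+x(p+q)>h-T+p .
\]
In both cases of \eqref{eq:early} we have $\rho(h-T)\ge(1-\rho)\delta$. As $\delta\le T\le c<p$,
\[
\rho V\ge(1-\rho)\delta+\rho p=x\delta+yp+(\rho-y)(p-\delta)\ge x\delta+y\Delta_Y .\qedhere
\]
\end{description}
\end{proof}

\begin{theorem}[Liu, Zhao and Lu \cite{LZL}]\label{thm}
For $1\le\theta\le\frac{1+\sqrt5}{2}$, the competitive ratio of AOSA is $1+\frac{\theta}{1+\theta}$, and no deterministic online algorithm has a smaller one.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:reduce}--\ref{lem:one} complete the proof of \eqref{eq:main}, which says that $Z(\sigma)\le(1+\rho)Z(\pi)$.

The lower bound is due to Ding and Sun \cite{DS}; we include a proof for completeness. Release an $A$-job of length $1$ at time $0$, and suppose that an algorithm starts it at $t$. If $t>\rho$, release nothing more, and the ratio is $1+t>1+\rho$. Otherwise release a $B$-job of length $\varepsilon$ at $t+\varepsilon$. The algorithm pays at least $t+1$, while processing the $B$-job first costs $t+2\varepsilon+1-\rho$. As $\varepsilon\to0$, the quotient tends to $1+\frac{\rho}{t+1-\rho}\ge1+\rho$.
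\end{proof}

\section{Conclusions}

We have given a direct proof that AOSA is a best possible deterministic algorithm for $1\le\theta\le\frac{1+\sqrt5}{2}$. The upper limit on $\theta$ was used only once, through $y^2\le x$ in Observation~\ref{obs:test}.

Liu, Zhao and Lu remark that their algorithm does not keep this guarantee for larger $\theta$. Observation~\ref{obs:test} points to an explicit instance. Let $\theta>\frac{1+\sqrt5}{2}$ and $X=A$, so that $y=\rho$ and $x<y^2$. Choose $T$ with $y-xy^2<T<y-x^2$, and release two $A$-jobs, of lengths $1$ and $x$, at time $T$. Since $T>yx$, AOSA does not wait. In \eqref{eq:branches} we have $d<0$ and $f_1>0$, so it starts the longer job. Now release a $B$-job of length $\varepsilon$ at $T+\varepsilon$. AOSA pays at least $T+1+x^2$, while processing the $B$-job first costs $T+2\varepsilon+x+x^2$. As $\varepsilon\to0$, the quotient tends to
\[
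1+\frac{y}{T+x+x^2}>1+\rho .
\]
Whether some other algorithm attains $1+\frac{\theta}{1+\theta}$ for these $\theta$ is asked in \cite{LZL} and is not settled here.

\begin{thebibliography}{9}

\bibitem{ABGPS}
A.~Agnetis, J.-C.~Billaut, S.~Gawiejnowicz, D.~Pacciarelli and A.~Soukhal.
\emph{Multiagent Scheduling: Models and Algorithms}. Springer, 2014.

\bibitem{AMPP}
A.~Agnetis, P.~B.~Mirchandani, D.~Pacciarelli and A.~Pacifici.
Scheduling problems with two competing agents.
\emph{Operations Research}, 52:229--242, 2004.

\bibitem{BS}
K.~R.~Baker and J.~C.~Smith.
A multiple-criterion model for machine scheduling.
\emph{Journal of Scheduling}, 6:7--16, 2003.

\bibitem{DS}
G.~Ding and S.~Sun.
Single-machine scheduling problems with two agents competing for makespan.
In \emph{Life System Modeling and Intelligent Computing}, Lecture Notes in Computer Science. Springer, 2010.

\bibitem{LPW}
J.~Y.-T.~Leung, M.~Pinedo and G.~Wan.
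Competitive two-agent scheduling and its applications.
\emph{Operations Research}, 58:458--469, 2010.

\bibitem{LZL}
P.~Liu, K.~Zhao and X.~Lu.
An optimal online algorithm for single-machine scheduling with two agents.
arXiv:2611.21184, 2026.

\end{thebibliography}

\end{document}
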